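# Strict Saddles Can Trap Safeguarded Proximal Dogleg Methods: Stable Examples, an Exponential Lower Bound, and a Curvature Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the critical-point guarantee for the proximal dogleg method SHBB-PDOME can be upgraded to a second-order guarantee for almost every initial point. It cannot, even for $\ell_{1/2}$-regularized least squares. For a suitable admissible metric and safeguard step, and small extrapolation, we construct an open set of instances in which a nondegenerate strict saddle attracts an open set of initial points. The construction also traps the proximal gradient method when its backtracking restarts from a fixed trial step. For all admissible parameters under the method's own metric rule, we give symmetric instances on which exponentially many small random perturbations are needed to descend below a saddle. For saddles with a mirror symmetry, we prove local escape when the curvature across the mirror is below $-(\sqrt{L_s+\beta}-\sqrt\beta)^2$, where $L_s$ is the smoothness constant and $\beta$ is the Newton regularization. This constant is sharp when the metric dominates the identity and the safeguard step is shorter than the damped Newton step.

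**Keywords:** Nonconvex sparse optimization; Strict saddles; Opportunistic majorization; Backtracking; Lower bounds.

## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n}Q(x):=s(x)+r(x),\tag{1.1}
$$
where $s$ is a convex quadratic with Hessian $M$, $r$ is proper and lower semicontinuous, and $Q$ is bounded below. We write $L_s=\lambda_{\max}(M)$. Our main model is
$$
s(x)=\tfrac12\|Ax-b\|^2,\qquad r(x)=\lambda\sum_{i=1}^n|x_i|^{1/2}.\tag{1.2}
$$

The proximal dogleg method of Zhou and Dai [2] tries proximal steps along a path joining the gradient and Newton directions. Following the safeguarding idea of Li and Lin [3], it keeps such a step only if it does at least as well as a proximal gradient (PG) step. Zhao, Wang, Yuan and Peng [1] introduced SHBB-PDOME, a version with extrapolation, Barzilai–Borwein (BB) steplengths and a diagonal metric. They proved that its cluster points are critical [1, Theorem 3.1].

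More is known about the safeguard alone. Under standard hypotheses, gradient and proximal gradient methods with a fixed step avoid strict saddles from almost every initial point [4, 5]. Muşat and Boumal proved avoidance for gradient descent with a line search whose step never increases [6], and for gradient and proximal point methods with prescribed step sequences [7]. Escape can be slow [8], but random perturbations make it fast for gradient descent [9]. Since the dogleg method never does worse than its safeguard, one may expect it to inherit these properties.

The closest negative results have other causes. Newton's method is attracted to saddles [10], but it does not enforce descent. Projected gradient descent can converge to a saddle with positive probability [11], but that saddle lies on a constraint where strict complementarity fails. Our objectives are smooth near the saddle, their Hessians there are nonsingular, and the safeguard is always enforced.

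We prove three results.

- **Traps that survive all small changes of the data** (Theorem 3.1). For a suitable admissible metric and safeguard step, and small extrapolation, an open set of instances of (1.2) in $\mathbb R^3$ has a strict saddle attracting an open set of initial points. The majorization test switches between two PG steps. Each step alone is unstable at the saddle, but the switching steers the iterates into it. Stabilization by switching is a classical idea in control [12]; here the line search supplies the switching rule. As a consequence, PG with restarted backtracking can be trapped for every shrinking factor (Corollary 3.1).

- **Traps for all parameters, and an exponential lower bound** (Theorem 3.2). Under the metric rule of [1], or the Euclidean metric, every admissible parameter choice is trapped on a symmetric instance of (1.2). In dimension $n$, the probability that $N$ small random restarts get below the saddle is at most $12Ne^{-cn}$.

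- **A sharp curvature threshold** (Theorem 3.3). The method locally escapes mirror-symmetric saddles whose curvature across the mirror is below $-\Theta$, where
$$
\Theta:=\bigl(\sqrt{L_s+\beta}-\sqrt\beta\bigr)^2.\tag{1.3}
$$
The constant is best possible when $D\succeq I$ and $\eta<\gamma/(L_s+\beta)$, in the notation of Section 2.1.

Section 2 describes the method and its local expansions. Section 3 proves the main results. Section 4 gives an explicit trap for the experimental settings of [1], and Section 5 concludes.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_B^2=x^\top Bx$. The component of $x$ in a subspace $E$ is $x_E$. Stopping rules are disabled throughout.

**Definition 2.1** (Strict saddle). A point $x^\star$ is a *strict saddle* if $Q$ is $C^2$ near it, $\nabla Q(x^\star)=0$, and $\nabla^2Q(x^\star)$ has a negative eigenvalue. It is *nondegenerate* if this Hessian is invertible.

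**Definition 2.2** (Trap). A point $x^\star$ is a *trap* for a method if, for every neighborhood $U$ of $x^\star$, there is a nonempty open set of initial points from which every run stays in $U$ and converges to $x^\star$.

### 2.1. The Dogleg Iteration

We restate [1, Algorithm 1], writing $D$ for its diagonal metric. The parameters are *admissible* if
$$
D\succ0,\quad \beta>0,\quad \gamma\in(0,1),\quad \zeta\in[0,1),\quad
0<\eta<\frac{\lambda_{\min}(D)}{L_s},\quad 0<\tau_{\min}\le\frac1{L_s+\beta}.
$$
The convergence theorems of [1] also require $\zeta$ to lie below a positive threshold. Each of our theorems covers such values. Define
$$
\mathcal P_t(y,g):=\operatorname*{argmin}_x\Bigl\{r(x)+\langle g,x-y\rangle+\frac1{2t}\|x-y\|_D^2\Bigr\}.
$$

Start with $x^{-1}=x^0$. At iteration $k$, put $\Delta_k=x^k-x^{k-1}$, $y^k=x^k+\zeta\Delta_k$ and $g=\nabla s(y^k)$. For $\mu\in[1,2]$, the dogleg direction is $-\phi_\mu(M)g$, and
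$$
\phi_\mu(m)=(2-\mu)\tau_k+\frac{\mu-1}{m+\beta},\qquad
\eta_\mu=\frac{g^\top\phi_\mu(M)^2g}{g^\top\phi_\mu(M)g},\qquad
g_\mu=\frac{\phi_\mu(M)g}{\eta_\mu}.\tag{2.1}
$$
Here $\tau_k\in[\tau_{\min},1/(L_s+\beta)]$. The vector $g_\mu$ is the orthogonal projection of $g$ on the dogleg direction, and
$$
\tau_{\min}\le\phi_\mu(L_s)\le\eta_\mu\le1/\beta.\tag{2.2}
$$

If $g\ne0$, the method tries $\mu=2,\ 1+2^{-1},\dots,1+2^{-10},\ 1$ in that order. It accepts the first $\tilde x\in\mathcal P_{\gamma\eta_\mu}(y^k,g_\mu)$ satisfying
$$
\langle g_\mu-g,\tilde x-y^k\rangle+\frac1{2\eta_\mu}\|\tilde x-y^k\|_D^2-\frac12\|\tilde x-y^k\|_M^2\ge0,\tag{T1}
$$
$$
\langle g_\mu-g,x^k-y^k\rangle\le0.\tag{T2}
$$
It also computes the safeguard point $v^{k+1}\in\mathcal P_\eta(y^k,g)$. The next iterate is $\tilde x$ if a candidate was accepted and $Q(\tilde x)\le Q(v^{k+1})$. Otherwise it is $v^{k+1}$.

The steplength $\tau_k$ is a convex combination of two numbers, clipped to $[\tau_{\min},1/(L_s+\beta)]$. Both equal $\eta$ at $k=0$. Afterwards, the first is the $\eta_\mu$ accepted at the preceding iteration, or $\eta$ if none was accepted. The second equals $\tau_{k-1}$ unless $\Delta_k\neq0$ and
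$$
\langle\Delta_k,D\bar y_{k-1}\rangle>\varepsilon_{\rm BB},\qquad
\bar y_{k-1}=M\Delta_k-6\frac{\langle\nabla s(x^k),\Delta_k\rangle}{\|\Delta_k\|^2}\Delta_k,\tag{2.3}
$$
in which case it is a BB steplength. Formula (2.3) is the structured curvature vector of [1] for an affine residual. Our results hold for every $\varepsilon_{\rm BB}>0$ and all blending weights.

### 2.2. Proximal Steps near a Critical Point

At a smooth critical point $x^\star$, write $g^\star=\nabla s(x^\star)=-\nabla r(x^\star)$ and $C=-\nabla^2r(x^\star)$. Thus $\nabla^2Q(x^\star)=M-C$.

**Lemma 2.1** (Local expansion). *Suppose that $r$ is $C^3$ near $x^\star$ and that, for some $\bar a>0$,*
$$
r(x)\ge r(x^\star)-\langle g^\star,x-x^\star\rangle-\frac1{2\bar a}\|x-x^\star\|_D^2\qquad\text{for all }x.\tag{2.4}
$$
*Let $t$ range over a compact subset of $(0,\bar a)$. For small $e,f$, the set $\mathcal P_t(x^\star+e,g^\star+f)$ is a single point $z$. This point is a $C^2$ function of $(e,f,t)$, and*
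$$
z-x^\star=(D-tC)^{-1}(De-tf)+O(\|e\|^2+\|f\|^2).
$$

*Proof.* By (2.4), the subproblem is coercive and $C\preceq D/\bar a$. Comparing a minimizer $z$ with $x^\star$ gives
$$
\tfrac12(1/t-1/\bar a)\|z-x^\star\|_D^2\le\langle De/t-f,z-x^\star\rangle.
$$
Hence every minimizer is close to $x^\star$ and solves $\nabla r(z)+g^\star+f+D(z-x^\star-e)/t=0$. Since $D/t-C\succ0$, the implicit function theorem applies. ∎

**Lemma 2.2** (Realization in the $\ell_{1/2}$ model). *Let $r$ be as in (1.2), and let $x^\star$ have no zero coordinate. For any $M\succ0$, the data $A=M^{1/2}$ and $b=Ax^\star+A^{-1}\nabla r(x^\star)$ make $x^\star$ critical. At every critical point without zero coordinates, $C=\operatorname{Diag}(\frac\lambda4|x_i^\star|^{-3/2})$, and (2.4) holds whenever $4\bar aC\preceq D$.*

*Proof.* Only (2.4) needs an argument. By separability, scaling and symmetry, it reduces to
$$
|x|^{1/2}\ge1+\tfrac12(x-1)-\tfrac12(x-1)^2=\tfrac12(3x-x^2).
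$$
This is clear for $x\le0$. For $x=u^2$ with $u\ge0$, the difference of the two sides is $\frac12u(u-1)^2(u+2)$. ∎

## 3. Main Results

### 3.1. Traps That Persist under Perturbation of the Data

We begin with a linear model. It has a slowly contracting coordinate, a slowly expanding coordinate, and a stiff coordinate that determines the outcome of the majorization test.

Fix $\gamma\in(0,1]$ and $0<\sigma\le\gamma/200$. Set $p=1+3\sigma$, $u_*=\sigma/4$, and
$$
P=\begin{pmatrix}p&-\sigma&\sigma u_*\\-\sigma&p&-\sigma\\\sigma u_*&-\sigma&p\end{pmatrix},\qquad
C=I-P^{-1},\qquad H=\operatorname{Diag}(\epsilon,-\epsilon,\Lambda).
$$
Gershgorin's theorem places the spectrum of $P$ in $[1+\sigma,1+5\sigma]$. Therefore $0\prec C\preceq5\sigma I$. Let
$$
T=\lambda_{\max}\bigl(C+\operatorname{Diag}(0,0,\Lambda)\bigr)+2\epsilon,\qquad P'=(TI-C)^{-1}.
$$

Consider Euclidean PG for $s(x)=\frac12x^\top(C+H)x$ and $r(x)=-\frac12x^\top Cx$. The long step $1$ and the short step $1/T$ act on the gradient $G=Hx$ by
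$$
\mathsf L=I-HP,\qquad \mathsf S=I-HP'.
$$
The objective is $V(G)=\frac12G^\top H^{-1}G$. The majorization test for the long step will take the form
$$
\Psi(G):=(PG)^\top(\gamma I-C-H)(PG)\ge0.
$$

Put $z^\circ=P(1,u_*,0)^\top=(p-\sigma u_*,\ pu_*-\sigma,\ 0)^\top$, and define $\omega>0$ by $\Lambda\omega^2=(z^\circ)^\top(\gamma I-C)z^\circ$. Let $\mathcal K$ be the rectangle of vectors
$$
G(\ell,\ell')=\Bigl(1,\ u_*-\frac{\omega\ell}{\sigma},\ \frac{\omega\ell'}p\Bigr)^{\!\top},\qquad \tfrac12\le\ell\le\tfrac32,\quad|\ell'|\le\tfrac1{10}.
$$
Write $\mathcal O=\{tG:0<t<1,\ G\in\operatorname{ri}\mathcal K\}$, which is an open subset of $\mathbb R^3$.

**Lemma 3.1** (Stabilization by the majorization test). *If $\Lambda$ is sufficiently large, and then $\epsilon>0$ is sufficiently small, we have $0\prec C+H\prec TI$, and $\mathsf L,\mathsf S$ are invertible. Moreover, every $G=G(\ell,\ell')\in\mathcal K$ has the following properties.*

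*(i) If $\ell\ge5/4$, then $\Psi(G)<0$. If $\ell\le3/4$, then $\Psi(G)>0$ and $V(\mathsf LG)<V(\mathsf SG)$.*

*(ii) $\Psi(\mathsf LG)<0$.*

*(iii) If $\ell\ge3/4$, then $\mathsf SG\in\mathcal O$. If $\ell\le5/4$, then $\mathsf{SL}G\in\mathcal O$.*

*Proof.* The matrix inequalities hold once $0<\epsilon<\lambda_{\min}(C)$. The matrix $C+H$ has two eigenvalues below $1$ and one above $1$. Thus $\mathsf L=(I-C-H)P$ and $\mathsf S=(TI-C-H)P'$ are invertible.

*Estimates at $\epsilon=0$.* Let $\Lambda\to\infty$; all estimates are uniform on $\mathcal K$. Write $u=G_2$ and $z=PG$. Then $u\to u_*$, $z\to z^\circ$, and $z_3=\omega(\ell+\ell')$. Consequently,
$$
\Psi(G)=\Lambda\omega^2\bigl(1-(\ell+\ell')^2\bigr)+o(1).
$$
Since $\Lambda\omega^2$ is a positive constant, this gives both signs in (i).

Next, $\mathsf LG=(1,u,G_3-\Lambda z_3)^\top$. Its last coordinate has exact order $\sqrt\Lambda$, because $\ell+\ell'\ge2/5$. So does the last coordinate of $P\mathsf LG$. Hence
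$$
\Psi(\mathsf LG)\le\|P\mathsf LG\|^2-\Lambda(P\mathsf LG)_3^2<0.
$$

The definition of $T$ and the matrix determinant lemma give $\Lambda P'_{33}=1$. Also $P'=T^{-1}I+O(\Lambda^{-2})$ and $T=\Lambda+O(1)$. For $G'\in\{G,\mathsf LG\}$ and $z'=P'G'$, it follows that
$$
(\mathsf SG')_3=-\Lambda(P'_{31}+uP'_{32})=O(\Lambda^{-1})=o(\omega),\tag{3.1}
$$
$$
z_1'=\frac{1+o(1)}\Lambda,\qquad z_2'+uz_1'=\frac{2u_*+o(1)}\Lambda.\tag{3.2}
$$
For the long step,
$$
z_1\to p-\sigma u_*>0,\qquad z_2+uz_1\to-\sigma+2pu_*-\sigma u_*^2<-\sigma/4.\tag{3.3}
$$

*Small positive $\epsilon$.* Now fix a large $\Lambda$. The signs of $\Psi$ persist by compactness, which proves (ii) and the sign assertions in (i).

A step $G\mapsto G-Hz$ decreases $V$ by $G^\top z-\frac12z^\top Hz$. For the long step, $\Psi(G)\ge0$ implies $z^\top Hz\le z^\top(I-C)z=G^\top z$. The decrease is then at least $\frac12G^\top PG\ge\frac12$. For the short step it is $O(1/\Lambda)$. This completes (i).

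The same step changes the first coordinate by $-\epsilon z_1$, and it changes the ratio $G_2/G_1$ by $\epsilon(z_2+uz_1)+O(\epsilon^2)$. By (3.2) and (3.3), both $\mathsf S$ and $\mathsf{SL}$ strictly decrease the first coordinate. After that coordinate is rescaled to $1$, the map $\mathsf S$ strictly decreases $\ell$, whereas $\mathsf{SL}$ strictly increases it. All these changes are $O(\epsilon)$. Finally, (3.1) gives $|\ell'|<1/10$ for both images. This proves (iii). ∎

**Theorem 3.1** (An open set of trapped instances). *Let $\gamma\in(0,1)$, $\beta>0$ and $0<\tau_{\min}\le1/(1+\beta)$. There are $\eta\in(0,\tau_{\min})$, $\zeta_0>0$ and a nonempty open set*
$$
\mathcal D\subset\mathbb R^{3\times3}\times\mathbb R^3\times(0,\infty)
$$
*with the following property. For $D=\eta I$, every $\zeta\in[0,\zeta_0]$ and every $(A,b,\lambda)\in\mathcal D$, the parameters are admissible, and (1.2) has a nondegenerate strict saddle that is a trap for SHBB-PDOME. The trapped runs can be taken to converge R-linearly.*

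*Proof. Step 1: the instance.* Write $\tau=\tau_{\min}$. Choose $K\ge1/(\beta\tau)$, so that $K>1$, and apply Lemma 3.1 with $\sigma=\gamma/(200K)$. Rotate all objects of that lemma so that $C=\operatorname{Diag}(c_i)$.

Lemma 2.2 gives an instance $\hat Q=\hat s+\hat r$ with $\lambda=1$, with $\nabla^2\hat s=\hat M:=C+H$, and with a critical point satisfying $|x_i^\star|=(4c_i)^{-2/3}$. The Hessian of $\hat Q$ there is $H$.

Choose the signs of the $x_i^\star$ so that $\hat g^\star=-\nabla\hat r(x^\star)$ is not an eigenvector of $\hat M$. This is possible because the sign choices give four lines in general position. If all four were eigenlines, $\hat M$ would be scalar.

Run the method on $Q=\hat Q/T$, with $\eta=\gamma\tau/T$ and $D=\eta I$. Since $L_s<1$, the parameters are admissible for this instance and all nearby ones. Multiply each subproblem by $T$. The safeguard becomes the Euclidean PG step for $\hat Q$ of length $1/T$. The candidate with parameter $\mu$ has steplength $t_\mu=\eta_\mu/\tau\in[1,K]$. With $\delta=\tilde x-y^k$, test (T1) becomes
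$$
\langle\hat g_\mu-\hat g,\delta\rangle+\frac\gamma{2t_\mu}\|\delta\|^2-\frac12\|\delta\|_{\hat M}^2\ge0.\tag{3.4}
$$

*Step 2: all trials with $\mu>1$ fail near $x^\star$.* Take $y^k=x^\star$ and $\tau_k=\tau$, and put $f=\hat g_\mu-\hat g^\star$. Then $f\ne0$, because $\hat g^\star$ is not an eigenvector. Also $\|f\|\le\|\hat g^\star\|\le\frac{\sqrt3}2(20\sigma)^{1/3}$.

Comparing the candidate with $x^\star$ and using Lemma 2.2 gives
$$
0\ge\langle f,\delta\rangle+\Bigl(\frac1{2K}-2\|C\|\Bigr)\|\delta\|^2.
$$
Therefore
$$
\|\delta\|\le4K\|f\|\le\tfrac12(20\sigma)^{-2/3}\le\tfrac12\min_i|x_i^\star|.
$$
On the segment from $x^\star$ to $\tilde x$, the function $\hat r$ is thus smooth and satisfies $\nabla^2\hat r\succeq-3\|C\|I$. The optimality condition reads
$$
f=-\delta/t_\mu-\bigl(\nabla\hat r(\tilde x)-\nabla\hat r(x^\star)\bigr).
$$
It implies $\delta\ne0$. It also bounds the left side of (3.4) by
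$$
-\Bigl(\frac1{2t_\mu}-3\|C\|\Bigr)\|\delta\|^2<0.
$$
The subproblem objectives depend continuously on $y^k$ and the data, and they are uniformly coercive. Their solution sets are therefore locally bounded and outer semicontinuous. Hence all trials with $\mu>1$ still fail when $y^k$ and the data are perturbed slightly.

*Step 3: the steplength is constant.* We have $\tau_0=\tau$, since $\eta<\tau$. The left side of the inequality in (2.3) is $O(\|\Delta_k\|)$, so that inequality fails while the run stays close to $x^\star$. By Step 2 and induction, both numbers blended into $\tau_k$ belong to $\{\eta,\tau\}$. Thus $\tau_k=\tau$.

At $\mu=1$ we have $g_\mu=g$ and $t_\mu=1$, and (T2) holds. Locally, the method therefore chooses between the long and short PG steps of Lemma 3.1.

*Step 4: the trap.* For nearby data, the implicit function theorem gives a nearby nondegenerate strict saddle, again denoted by $x^\star$. Put $G^k=H(y^k-x^\star)$ and $G^{-1}=G^0$, using the unperturbed matrix $H$.

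Let $\chi>0$. Make the data perturbation, $\zeta$, and the neighborhood of $x^\star$ sufficiently small. By Lemma 2.1, $G^{k+1}$ differs from $\mathsf LG^k$ or $\mathsf SG^k$, according to the step chosen, by at most $\chi(\|G^k\|+\|G^{k-1}\|)$. Since $\mathsf L$ and $\mathsf S$ are invertible, induction gives $\|G^{k-1}\|=O(\|G^k\|)$ for small $\chi$. The error is therefore $O(\chi)\|G^k\|$.

Similarly, the left side of (3.4) is $\frac12\Psi(G^k)+O(\chi)\|G^k\|^2$. The difference between the two candidates' values of $\hat Q$ is $V(\mathsf LG^k)-V(\mathsf SG^k)+O(\chi)\|G^k\|^2$.

Every conclusion in Lemma 3.1(i)–(iii) is an open condition holding on a compact set. They all persist for small $\chi$. Suppose that $G^k=tG(\ell,\ell')\in t\mathcal K$ with $t>0$.

- If the method takes the short step, then $\ell\ge3/4$ by (i).
- If it takes the long step, then $\ell\le5/4$ by (i), and the next step is short by (ii).

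By (iii), either $G^{k+1}$ or $G^{k+2}$ lies in $t'\mathcal K$, where $0<t'\le qt$ for a fixed $q<1$. Thus every run with $G^0\in t_0\mathcal O$ and $t_0$ small stays within $O(t_0)$ of $x^\star$ and converges R-linearly. ∎

Consider next PG with *restarted backtracking*. At every iteration it tries the steps $\bar t,\varpi\bar t,\varpi^2\bar t,\dots$ and takes the first Euclidean PG point $z$ satisfying the usual test [13]
$$
s(z)\le s(x)+\langle\nabla s(x),z-x\rangle+\frac1{2t}\|z-x\|^2.
$$

**Corollary 3.1** (Backtracking). *For every $\bar t>0$ and $\varpi\in(0,1)$, there are $\nu\ge0$ and a nonempty open set of data $(A,b,\lambda)$ in dimension three such that, for*
$$
s(x)=\tfrac12\|Ax-b\|^2+\tfrac\nu2\|x\|^2,\qquad r(x)=\lambda\sum_i|x_i|^{1/2}-\tfrac\nu2\|x\|^2,
$$
*a nondegenerate strict saddle is a trap for PG with restarted backtracking. For suitable $\varpi$, one can take $\nu=0$.*

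*Proof.* Construct $\hat Q$ from Lemma 3.1 with $\gamma=1$. For the trial steps $1$ and $1/T$, the first test is $\Psi\ge0$ to leading order, and the second always succeeds. Step 4 above applies with $\zeta=0$ and without the comparison of objective values. This settles $\varpi=1/T$ with $\nu=0$.

For general $\varpi$, take $T\ge1/\varpi$. Moving $\frac\nu2\|x\|^2$ from $r$ to $s$ and replacing $1/t$ by $1/t+\nu$ changes neither the PG point nor the test. Choose $\nu\ge0$ with $(1+\nu)/(T+\nu)=\varpi$. Rescaling the objective then gives any $\bar t$. ∎

### 3.2. Traps for All Parameters and a Lower Bound for Random Restarts

In the second construction, the full Newton candidate $\mu=2$ is selected at every iteration. The BB steplength then plays no role. We first estimate the effect of extrapolation.

Let $\rho_c=4\zeta/(1+\zeta)^2<1$. Define polynomials by $p_{-1}=p_0=1$ and
$$
p_{k+1}(\rho)=\rho\bigl((1+\zeta)p_k(\rho)-\zeta p_{k-1}(\rho)\bigr).
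$$

**Lemma 3.2** (Extrapolation preserves dominance). *Let $\rho_c<\rho<1$, and let $\varsigma$ be the larger root of $X^2-\rho(1+\zeta)X+\rho\zeta$. For $k\ge1$ and $0\le\rho'<\rho$,*
$$
\varsigma\le\frac{p_k(\rho)}{p_{k-1}(\rho)}\le\rho,\qquad
|p_k(\rho')|\le\frac{\max\{\rho',\rho_c\}}\rho\,p_k(\rho).
$$
*The root $\varsigma$ is simple, and both roots associated with $\rho'$ have modulus less than $\varsigma$.*

*Proof.* The assertions about roots follow from the quadratic formula. The ratios $q_k=p_k/p_{k-1}$ satisfy $q_0=1$ and $q_{k+1}=\rho(1+\zeta-\zeta/q_k)$. On $[\varsigma,1]$, this map is nondecreasing in $q_k$ and in $\rho$, and it fixes $\varsigma\in(0,1)$. This proves the first estimate. Since $q_1=\rho$, comparison of the two ratio sequences proves the second for positive $\rho'\ge\rho_c$. The case $\rho'=0$ is immediate.

If $0<\rho'<\rho_c$, write the roots as $\varrho e^{\pm i\theta}$, where $\varrho=\sqrt{\rho'\zeta}$. Then
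$$
|p_k(\rho')|=\Bigl|\varrho^k\cos k\theta+\frac{\rho'(1-\zeta)}2\varrho^{k-1}\frac{\sin k\theta}{\sin\theta}\Bigr|
\le\varrho^k+\frac{k\rho'(1-\zeta)}2\varrho^{k-1}.
$$
The last expression increases with $\rho'$ and equals $p_k(\rho_c)$ at $\rho'=\rho_c$. ∎

**Assumption 3.1** (A dominant direction of positive curvature). The function $r$ is $C^3$ near a critical point $x^\star$, with $g^\star\ne0$ and $Mg^\star=m_0g^\star$. With $a=\gamma/(m_0+\beta)$, inequality (2.4) holds for some $\bar a>\max\{a,\eta\}$. The matrices $M,D,C$ have a common orthonormal eigenbasis, with eigenvalues $m_i,d_i,c_i$. Put
$$
\tilde m_i=m_i\frac{m_0+\beta}{m_i+\beta},\qquad
\rho_i=\frac{d_i-a\tilde m_i}{d_i-ac_i},\qquad
\pi_i=\frac{d_i-\eta m_i}{d_i-\eta c_i}.
$$
The basis splits into bases of subspaces $E_0$, $E\ne\{0\}$ and $F$ such that:

(a) $M=m_0I$ on $E_0$, and $\nabla r(x^\star+e)+g^\star\in E_0$ for small $e\in E_0$.

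(b) On $E$, the triple $(m_i,d_i,c_i)$ is constant and $m_i>m_0$. The common value of $\rho_i$ is denoted by $\rho$.

(c) On $E_0\oplus E$, we have $m_i>c_i$, $d_i>m_i/(m_i+\beta)$ and $\rho_c<\rho_i<\pi_i$.

(d) On $F$, we have $0\le\rho_i<\rho$.

The numbers $\rho_i$ and $\pi_i$ are the linear multipliers of the Newton candidate and of the safeguard. No sign is imposed on the curvatures $m_i-c_i$ along $F$. Define
$$
\mathcal C(\kappa,\delta)=\{x^\star+e:\ \|e_F\|<\kappa\|e_E\|,\ \|e\|<\delta\}.
$$

**Proposition 3.1** (An invariant cone). *Under Assumption 3.1, there are $\kappa>0$ and $q\in(0,1)$ such that the following holds for all small $\delta>0$. We have $Q>Q(x^\star)$ on $\mathcal C(\kappa,\delta)$. Every run starting there selects $\mu=2$ at each iteration, satisfies $x^k\in\mathcal C(q\kappa,q\delta)$ for $k\ge1$, and converges R-linearly to $x^\star$.*

*The constants $\kappa,q$ depend only on the parameters, on $m_0$, and on the distinct triples $(m_i,d_i,c_i)$. They can be chosen locally uniformly in these quantities.*

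*Proof. The Newton map.* Write $e'=e_E+e_F$, and let $\tilde M$ and $J$ have eigenvalues $\tilde m_i$ and $\rho_i$ in the common basis. At $y=x^\star+e$, the gradient is
$$
g=(g^\star+m_0e_{E_0})+Me'.
$$
The first term is an eigenvector of $M$. By (2.1), $\eta_2$ is a Rayleigh quotient that is stationary at this eigenvector. Hence
$$
\eta_2=\frac1{m_0+\beta}+O(\|e'\|^2),\qquad g_2-g=(\tilde M-M)e'+O(\|e'\|^2).\tag{3.5}
$$
By Lemma 2.1, the Newton candidate is $x^\star+\mathcal N(e)$, where $\mathcal N$ is $C^2$ and has derivative $J$ at zero. For small $e\in E_0$, condition (a) allows the optimality equation to be solved inside $E_0$. By local uniqueness, $\mathcal N(e)\in E_0$. Therefore
$$
\mathcal N(e)-Je=O(\|e\|^2),\qquad(\mathcal N(e)-Je)'=O(\|e\|\,\|e'\|).\tag{3.6}
$$

*The recursion without tests.* Consider $e^{k+1}=\mathcal N(\hat e^k)$, where $\hat e^k=(1+\zeta)e^k-\zeta e^{k-1}$ and $e^{-1}=e^0$. All $\rho_i$ lie in $[0,1)$, so the companion matrix of the linearized recursion has spectral radius below one. For small $e^0$, the sequence thus decays geometrically, and variation of constants gives
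$$
e^k=p_k(J)e^0+O(\|e^0\|^2)\tag{3.7}
$$
uniformly in $k$.

On $E\oplus F$, the powers of the companion matrix are $O(\varsigma^k)$ by Lemma 3.2. The coefficients $O(\|\hat e^k\|)$ in the second estimate of (3.6) have sum $O(\|e^0\|)$. Variation of constants and the discrete Gronwall inequality now give
$$
(e^k)'=p_k(J)(e^0)'+O\bigl(\varsigma^k\|e^0\|\,\|(e^0)'\|\bigr).\tag{3.8}
$$

Let $x^0\in\mathcal C(\kappa,\delta)$, where $\kappa\le1$ and $\delta$ is small compared with $\kappa$. Put $v=e_E^0$ and $p_k=p_k(\rho)$, so that $p_k\ge\varsigma^k$. Let $\vartheta<1$ be the largest of $\rho_c/\rho$ and the ratios $\rho_i/\rho$ on $F$. Lemma 3.2 and (3.8) give, for $k\ge1$,
$$
e_E^k=p_k\bigl(v+O(\delta)\|v\|\bigr),\qquad\|e_F^k\|\le p_k\bigl(\vartheta\kappa+O(\delta)\bigr)\|v\|.
$$
Choose $q<1$ larger than $\vartheta$ and all $\rho_i$. Together with (3.7), these estimates give $x^\star+e^k\in\mathcal C(q\kappa,q\delta)$. The bounds on $p_k/p_{k-1}$ also give
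$$
(\hat e^k)'=\frac{p_{k+1}}\rho\bigl(v+O(\kappa)\|v\|\bigr),\qquad
(e^{k-1}-e^k)'=(p_{k-1}-p_k)\bigl(v+O(\kappa)\|v\|\bigr)\tag{3.9}
$$
for $k\ge0$.

*Verification of the tests.* Write $\hat e=\hat e^k$. By (3.5), the left side of (T1) is $\frac12\sum_i\alpha_i\hat e_i^2+O(\|\hat e\|^3)$, where
$$
\alpha_i=2(1-\rho_i)(m_i-\tilde m_i)+(1-\rho_i)^2\bigl((m_0+\beta)d_i-m_i\bigr).
$$
On $E_0\oplus E$ we have $m_i\ge\tilde m_i$. Condition (c) then yields
$$
\alpha_i\ge(1-\rho_i)^2\bigl((m_0+\beta)d_i-\tilde m_i\bigr)>0.
$$
Similarly,
$$
Q(v^{k+1})-Q(\tilde x)=\tfrac12\sum_i(m_i-c_i)(\pi_i^2-\rho_i^2)\hat e_i^2+O(\|\hat e\|^3),
$$
and the coefficients are positive on $E_0\oplus E$. By (3.9), $\|\hat e_F\|=O(\kappa)\|\hat e_E\|$. Both expressions are therefore positive when $\kappa$, and then $\delta$, are small. The same argument gives $Q>Q(x^\star)$ on the cone.

By (3.5) and (3.9), the left side of (T2) is
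$$
\zeta\,\frac{p_{k+1}}\rho(p_{k-1}-p_k)\|v\|^2\bigl(\tilde m_i-m_i+O(\kappa)+O(\delta)\bigr),
$$
where $i$ is an index of $E$. It is nonpositive, because $m_i>m_0$ implies $\tilde m_i<m_i$.

By induction, the method follows the recursion without tests. The restrictions on $\kappa$ and $q$ involved only the displayed scalar quantities, and all remainder terms were absorbed by reducing $\delta$. This proves the last assertion. ∎

To state the lower bound, start at $x^\star$ and proceed in *rounds*. Each round adds to the current point a vector with a fresh, uniformly random direction and with length in $(0,\delta_0]$. It then restarts the method and performs at least one iteration. The length may depend on earlier rounds, and the number of iterations may be chosen adaptively.

**Theorem 3.2** (Exponentially many restarts). *Fix $\beta>0$, $\gamma\in(0,1)$ and $\zeta\in[0,1)$. Let the metric be $D=\operatorname{Diag}(\mathsf d(M_{ii}))$, where $\mathsf d$ is nondecreasing, $\mathsf d(0)>0$ and $\mathsf d(1)\ge1$. There is $c>0$ such that, for every $n\ge6$, some instance of (1.2) in $\mathbb R^n$ has a nondegenerate strict saddle $x^\star$ with the following properties for all admissible $\eta$ and $\tau_{\min}$.*

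*(i) The point $x^\star$ is a trap. A run started uniformly on a sufficiently small sphere about $x^\star$ converges to it with probability at least $1-12e^{-cn}$.*

*(ii) For some $\delta_0>0$ and every $N$, with probability at least $1-12Ne^{-cn}$, all iterates of the first $N$ rounds satisfy $Q>Q(x^\star)$.*

The hypotheses on $\mathsf d$ cover the Euclidean metric and every rule $\mathsf d(t)=t^{\alpha_{\rm d}}+\beta_{\rm d}$ of [1, Section 4].

*Proof.* Choose
$$
m_0=\min\Bigl\{\frac12,\frac{\mathsf d(0)\beta}8\Bigr\},\qquad a=\frac\gamma{m_0+\beta},\qquad L=\max\Bigl\{2,\frac{2\mathsf d(1)}a\Bigr\}.
$$
Let $m_2=m_0/2$, and fix $c_2\in(m_2,\tilde m_2)$. For small $\epsilon\in(0,m_0)$, set $m_1=m_0+\epsilon/2$ and $c_1=m_0-\epsilon$.

Divide the coordinates into blocks of sizes $n-4$, $2$ and $2$. Let $M$ be block diagonal. In each block, it has eigenvalue $m_0$ on constant vectors, and eigenvalue $m_1$, $m_2$ or $L$, respectively, on vectors with zero sum. Use Lemma 2.2 to choose a positive, blockwise constant critical point at which $C$ equals $c_1I$, $c_2I$ and $c_2I$ on the three blocks.

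Then $Mg^\star=m_0g^\star$, and $D$ is scalar on each block. The Hessian $M-C$ has the negative eigenvalue $m_2-c_2$, and all its other eigenvalues are positive.

Let $E_0$ and $E$ consist of the constant and the zero-sum vectors in the first block. Let $F$ consist of the last four coordinates. Conditions (a) and (b) hold. Admissibility gives $\eta<\mathsf d(1)/L\le a/2$. Since $c_1,c_2<m_0$, Lemma 2.2 gives (2.4) with $\bar a=\mathsf d(0)/(4m_0)\ge2/\beta>a$.

In every eigendirection, $d_i>m_i/(m_i+\beta)>a\tilde m_i$. For $m_i\le2m_0$, this follows from the choice of $m_0$. For $m_i=L$, it follows from $d_i\ge\mathsf d(1)\ge1$. Thus all $\rho_i$ are positive. On $F$ we have $\tilde m_i>c_2$, so these $\rho_i$ are below one. They do not depend on $n$ or $\epsilon$.

In the first block, $d_1\in[\mathsf d(0),\mathsf d(1)]$, and $\rho_i\to1$ uniformly as $\epsilon\to0$. There we also have
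$$
1-\pi_i=\frac{m_i-c_1}{d_1/\eta-c_1}\le\frac{3\epsilon/4}{d_1/a-c_1}<\frac{\epsilon}{d_1/a-c_1}\le1-\rho_i.
$$
Hence (c) and (d) hold for a fixed small $\epsilon$. The inequalities that determine $\kappa$ and $q$ are strict on the compact set $(d_1,\eta)\in[\mathsf d(0),\mathsf d(1)]\times[0,a/2]$. Proposition 3.1 therefore shows that $x^\star$ is a trap, with $\kappa,q$ independent of $n$ and $\eta$.

Take $\delta_0=(1-q)\delta$. Suppose that a round begins at $x^\star+e\in\mathcal C(q\kappa,q\delta)\cup\{x^\star\}$ and adds $\xi$. For every fixed unit vector $w$ and $\nu\in(0,1)$, the spherical cap bound [14, Lemma 2.2] states that
$$
\Pr\bigl(|\langle\xi,w\rangle|>\nu\|\xi\|\bigr)\le2e^{-n\nu^2/2}.
$$
Apply it to an orthonormal basis of the five-dimensional space $E_0\oplus F$, and to the direction of $e_E$ if $e_E\ne0$. Put $Z=\|e_E\|^2+\|\xi\|^2$. Outside an event of probability at most $12e^{-n\nu^2/2}$,
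$$
\|e_F+\xi_F\|^2\le(q^2\kappa^2+4\nu^2)Z,\qquad\|e_E+\xi_E\|^2\ge(1-\nu-5\nu^2)Z.
$$
For small $\nu$, depending only on $q$ and $\kappa$, the perturbed point thus lies in $\mathcal C(\kappa,\delta)$. Proposition 3.1 returns the run to $\mathcal C(q\kappa,q\delta)$. Taking $c=\nu^2/2$ proves (i), and a union bound over the rounds proves (ii). ∎

### 3.3. The Curvature Threshold

A strict saddle $x^\star$ is a *mirror saddle of depth* $h>0$ if there is a unit eigenvector $w$ of $D$ such that:

- both $s$ and $r$ are invariant under reflection in the hyperplane $x^\star+w^\perp$;
- $w^\top\nabla^2Q(x^\star)w=-h$.

The saddles in Theorem 3.2 are of this type. The reflection exchanges the two coordinates of the second block.

**Theorem 3.3** (Sharp threshold for mirror saddles). *Let $\Theta$ be given by (1.3).*

*(i) For all admissible parameters, a mirror saddle of depth $h>\Theta$ has a neighborhood $U$ such that every run starting in $U$ off the mirror leaves $U$. For the safeguard alone, this holds for every $h>0$.*

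*(ii) Fix $L_s>0$ and admissible parameters in dimension three with $D\succeq I$ and $\eta<\gamma/(L_s+\beta)$. For every $h\in(0,\Theta)$, there is a problem (1.1) with this $L_s$, and with a separable polynomial $r$, in which a nondegenerate mirror saddle of depth $h$ is a trap.*

*Proof.* Write $L=L_s$. For $0\le m\le L$,
$$
m\frac{L+\beta}{m+\beta}-m=L+2\beta-(m+\beta)-\frac{\beta(L+\beta)}{m+\beta}\le\Theta.\tag{3.10}
$$
Equality holds at $m=\sqrt{\beta(L+\beta)}-\beta$.

(i) Symmetry gives $Mw=mw$ for some $m$, and $\langle g^\star,w\rangle=0$. Write $Dw=dw$, $u^k=\langle w,x^k-x^\star\rangle$ and $\hat u^k=\langle w,y^k-x^\star\rangle$.

Each iterate satisfies $x^{k+1}\in\mathcal P_t(y^k,g')$, where $t\ge t_{\min}:=\min\{\eta,\gamma\tau_{\min}\}$ and $\langle w,g'\rangle=m'\hat u^k$. For the safeguard, $m'=m$. For a dogleg candidate, the function $(m+\beta)\phi_\mu(m)$ is nondecreasing in $m$. Hence (2.2) and (3.10) give
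$$
m'=\frac{m\phi_\mu(m)}{\eta_\mu}\le\frac{m\phi_\mu(m)}{\phi_\mu(L)}\le m\frac{L+\beta}{m+\beta}\le m+\Theta.
$$

Choose $c'\in(m+\Theta,m+h)$ and an open ball $U$ about $x^\star$ on which $-w^\top\nabla^2r\,w\ge c'$. The derivative $\langle w,\nabla r\rangle$ vanishes on the mirror. If $x^{k+1}\in U$, it therefore equals $-c_ku^{k+1}$ at $x^{k+1}$, for some $c_k\ge c'$. The first- and second-order conditions for the subproblem give
$$
(d/t-c_k)u^{k+1}=(d/t-m')\hat u^k,\qquad d/t\ge c'>m'.
$$
Comparing $x^{k+1}$ with its mirror image gives $(d/t-m')\hat u^ku^{k+1}\ge0$. Thus $\hat u^k>0$ implies $u^{k+1}>0$, $d/t>c_k$, and
$$
\frac{u^{k+1}}{\hat u^k}=1+\frac{c_k-m'}{d/t-c_k}\ge1+\frac{t_{\min}}d(c'-m-\Theta)>1.
$$
Orient $w$ so that $u^{-1}=u^0>0$. By induction, $\hat u^k\ge u^k$, and $u^k$ grows geometrically while the run remains in $U$. It must therefore leave $U$. For the safeguard alone, replace $\Theta$ by zero.

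(ii) Let $m$ attain equality in (3.10), and take
$$
s(x)=\tfrac12(Lx_1^2+m_0x_2^2+mx_3^2)+x_2,\qquad
Q(x)=\tfrac12(\epsilon x_1^2+m_0x_2^2-hx_3^2)+\sum_{i=1}^3x_i^4,
$$
with $r=Q-s$. The origin is a nondegenerate mirror saddle of depth $h$. There $g^\star=(0,1,0)^\top$ and $C=\operatorname{Diag}(L-\epsilon,0,m+h)$. Since $m+h<m+\Theta<L$, inequality (2.4) holds with $\bar a=1/L$.

Let $E$ be the first coordinate axis, $F=E^\perp$ and $E_0=\{0\}$. First put $m_0=L$. Then $\eta<a<\bar a$, and
$$
\rho_1=\frac{d_1-aL}{d_1-aL+a\epsilon},\qquad\rho_2=1-\frac{aL}{d_2},\qquad\rho_3=\frac{d_3-a(m+\Theta)}{d_3-a(m+h)}.
$$
Both $\rho_2$ and $\rho_3$ lie in $(0,1)$. For small $\epsilon>0$, we have $\rho_1>\max\{\rho_2,\rho_3,\rho_c\}$. Also $\rho_1<\pi_1$, because $a>\eta$. These strict inequalities persist when $m_0$ is lowered slightly below $L$. Assumption 3.1 then holds, and Proposition 3.1 applies. ∎

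**Remark 3.1** (How far the guarantee can be improved). Under the hypotheses of [1, Lemma 3.6], $\|v^{k+1}-x^k\|\to0$. The second-order condition for the safeguard subproblem then gives
$$
\nabla^2Q(x^\star)\succeq M-D/\eta
$$
at every cluster point near which $r$ is $C^2$. Consider the settings $D=I$, $L_s=2$, $\gamma=0.998$, $\beta=\zeta=10^{-6}$ and $\eta=0.99/L_s$ of [1, Section 4.3]. This elementary bound gives $\lambda_{\min}(\nabla^2Q(x^\star))\ge-1.011L_s$. By Theorem 3.3(ii), it cannot be improved over the class (1.1) to $-0.998L_s$, even for almost every initial point.

**Remark 3.2** (The mirror hypothesis is needed). In Theorem 3.1, take $\beta\ge1$, $\tau_{\min}=1/(1+\beta)$ and $K=2$. The Hessian $H/T$ of the trapped saddle is then independent of $\beta$, whereas $\Theta\le1/(4\beta)$. For large $\beta$, this saddle has an eigenvalue below $-\Theta$. Hence Theorem 3.3(i) does not extend to arbitrary strict saddles.

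## 4. An Explicit Instance

The sparse approximation experiments in [1, Section 4.2] use
$$
\gamma=0.995,\quad\zeta=0.045,\quad\beta=10^{-6},\quad\eta=\frac{0.99}{L_s},\quad D_{ii}=M_{ii}^{0.15}+0.01,\quad\lambda=0.05\|A^\top b\|_\infty.
$$
We verify Assumption 3.1 for these settings by direct calculation. Take
$$
A=\begin{pmatrix}4&-1&0&0\\-1&4&0&0\\0&0&2&1\\0&0&1&2\end{pmatrix},\qquad b=\frac13\begin{pmatrix}160\\160\\13\\13\end{pmatrix}.
$$
Then $\lambda=8$ and $L_s=25$. Let $\xi\in(17.6,17.7)$ solve $9\xi+4\xi^{-1/2}=160$. The point $x^\star=(\xi,\xi,1,1)^\top$ is critical, and $Mg^\star=9g^\star$. We have $a<0.111$, $\eta=0.0396$ and $\rho_c<0.165$. Lemma 2.2 gives (2.4) with $\bar a=0.15$.

**Table 1.** Eigendirections at $x^\star$, with values rounded to three decimals.

| Direction | Subspace | $m_i$ | $d_i$ | $c_i$ | Newton $\rho_i$ | Safeguard $\pi_i$ |
|---|---|---|---|---|---|---|
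| $(1,1,0,0)$ | $E_0$ | 9 | 1.540 | 0.027 | 0.354 | 0.769 |
| $(1,-1,0,0)$ | $E$ | 25 | 1.540 | 0.027 | 0.354 | 0.357 |
| $(0,0,1,1)$ | $F$ | 9 | 1.283 | 2 | 0.271 | 0.770 |
| $(0,0,1,-1)$ | $F$ | 1 | 1.283 | 2 | 0.271 | 1.033 |

Condition (a) follows from the equality of the first two coordinates of $x^\star$. Conditions (b)–(d) can be read from Table 1. Thus $x^\star$ is a trap for every $\zeta\in[0,0.045]$.

The last direction has curvature $-1$. The safeguard expands it, but the Newton candidate contracts it faster than the first two directions. The objective comparison is governed by those first two directions, so it keeps selecting the Newton candidate.

## 5. Conclusion

Doing at least as well as a PG step at every iteration does not preserve saddle avoidance. SHBB-PDOME can be trapped through its majorization test, on an open set of data. It can also be trapped through its Newton candidate, on symmetric instances where small random restarts help only with exponentially small probability. For mirror saddles, $(\sqrt{L_s+\beta}-\sqrt\beta)^2$ is the exact threshold for local escape under the parameter conditions of Theorem 3.3(ii).

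The two constructions have different scopes. Theorem 3.1 uses a small metric, which the analysis in [1] permits but its experiments do not use. Theorem 3.2 and Section 4 cover the experimental settings, but they require $g^\star$ to be an eigenvector of $M$. Whether an open set of instances can be trapped when $D\succeq I$ remains open.
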